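# Dimension-Free Methods for Pseudomonotone Split Equilibrium Problems Need Nearly $\varepsilon^{-2}$ Products with the Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how often a method for the split equilibrium and fixed point problem must apply the linear operator $A$ or its adjoint. As in the shrinking inertial extragradient method of Petrot and Khonchaliew, the bifunctions are pseudomonotone and Lipschitz-type continuous and the mappings are nonexpansive. We consider deterministic and randomized methods whose total number of evaluations is bounded by an arbitrary function of the accuracy $\varepsilon$, independently of the dimension. We prove that every such method needs, in the worst case, at least order $\varepsilon^{-2}/\ln^2(1/\varepsilon)$ products with $A$ or $A^*$ to reach a normalized residual $\varepsilon$. The hard problems are high-dimensional variational inequalities on a specially constructed convex set. The bound is sharp up to the logarithmic factor. For monotone bifunctions, a known sliding technique needs only $O(\varepsilon^{-1})$ products, so this dimension-free acceleration does not extend to the pseudomonotone class.

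**MSC:** 47H09; 47J25; 65K15; 68Q17; 90C33

**Keywords:** split equilibrium problems; pseudomonotone bifunction; nonexpansive mapping; extragradient method; sliding method; lower complexity bound

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem [1] for a bifunction $f:H\times H\to\mathbb R$ asks for $x^*\in C$ with

$$f(x^*,y)\ge 0,\quad\forall y\in C. \tag{1.1}$$

We write $EP(f,C)$ for its solution set and $F(T)$ for the fixed point set of a mapping $T$. For pseudomonotone and Lipschitz-type continuous $f$, Tran et al. [2] adapted the method of Korpelevich [3] and solved (1.1) by iterating the extragradient step

$$\begin{cases} y=\arg\min\{\lambda f(x,v)+\frac12\|v-x\|^2:v\in C\},\\ E^f_\lambda x=\arg\min\{\lambda f(y,v)+\frac12\|v-x\|^2:v\in C\}.\end{cases} \tag{1.2}$$

Dinh et al. [4] coupled two such problems, on closed convex sets $C\subset H_1$ and $Q\subset H_2$, through a bounded linear operator $A:H_1\to H_2$. Their split equilibrium and fixed point problem reads

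$$\text{find } x^*\in EP(f,C)\cap F(T)\ \text{ such that }\ Ax^*\in EP(g,Q)\cap F(S), \tag{1.3}$$

where $T$ and $S$ are nonexpansive. They took $f$ pseudomonotone and $g$ monotone. In 2019, Petrot et al. [5] allowed both bifunctions to be pseudomonotone. In 2022, aiming at faster convergence, Petrot and Khonchaliew [6] proposed the shrinking inertial extragradient method (SIEM)

$$\begin{cases} w_k=x_k+\theta_k(x_k-x_{k-1}),\\ s_k=(\alpha_kI+(1-\alpha_k)T)E^f_{\lambda_k}w_k,\\ t_k=P_C\big(s_k+\eta A^*(SE^g_{\mu_k}As_k-As_k)\big),\\ C_{k+1}=\{x\in C_k:\|x-t_k\|\le\|x-s_k\|\le\|x-w_k\|\},\\ x_{k+1}=P_{C_{k+1}}(x_1),\end{cases} \tag{1.4}$$

with $\theta_k\in[-1,1]$ and self-adaptive stepsizes $\lambda_k,\mu_k$.

All of these algorithms apply $A$ and $A^*$ after a single step in each space. When $A$ is expensive, or the two spaces belong to different sites, one would rather do much more work inside each space and pass between them less often. Sliding methods achieve this for convex and monotone problems; see Lan [7], Lan and Ouyang [8], and the recent work [9, 10] on coupled saddle problems. For monotone $f$ and $g$, the technique of [8] lowers the number of products needed for a residual $\varepsilon$ from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$.

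The published lower bounds known to us leave room for the same gain under the assumptions of [6]. Those of Nemirovsky [11] for linear equations and of Ouyang and Xu [12] for bilinear coupling have order $\varepsilon^{-1}$. Liu et al. [13] obtain order $\varepsilon^{-2}$ under affine constraints, but for span-restricted methods and general nonconvex objectives. Anagnostides et al. [14] show that Minty solutions of variational inequalities are hard to find when only their existence is assumed, which is much weaker than pseudomonotonicity.

In this paper we prove that the gain is impossible for pseudomonotone bifunctions. For every prescribed total number of evaluations, in sufficiently high dimension, a method with fewer than $N$ products leaves a worst-case normalized residual of order at least $1/(\sqrt N\ln N)$. This holds for randomized methods, with no span restriction, even if $g=0$, $Q=\{0\}$ and $T,S$ are identities. Hence no choice of inertia or stepsizes in (1.4), and no inner loop of dimension-independent length, can guarantee a residual $O(k^{-\gamma})$ with $\gamma>1/2$.

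The construction borrows three ideas. A chain whose links alternate between two oracles appears in [15, 16], random rotations hide such a chain in [16], and oracles that disclose one coordinate at a time go back to [17]. The new ingredient is a pseudomonotone operator, on the convex hull of a thickened error-correcting code, that keeps the chain hidden during arbitrarily long local searches while its Lipschitz constant stays fixed.

Section 2 specifies the model and collects three lemmas. Section 3 contains the construction and the lower bound. Section 4 compares the bound with what can be attained.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $[t]_+=\max\{t,0\}$. A bifunction $f$ is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for $x,y\in C$. It is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. The assumptions of [6] are the following.

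(A1) $f$ is jointly sequentially weakly continuous on $C\times C$.

(A2) For $x\in C$, the function $f(x,\cdot)$ is convex and subdifferentiable on $C$.

(A3) $f$ is pseudomonotone on $C$ and vanishes on the diagonal of $C\times C$.

(A4) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in H$.

Multiplying the bifunctions by positive constants and rescaling $H_2$ leads to the following normalization.

**Definition 2.1.** For $D>0$, the class $\mathcal P(D)$ consists of the problems (1.3) such that $f$ and $g$ satisfy (A1)–(A4) with all Lipschitz-type constants equal to $1/4$, the mappings $T:H_1\to H_1$ and $S:H_2\to H_2$ are nonexpansive, $\|A\|\le1$, and some solution has norm at most $D$.

**Definition 2.2.** Put $J_fx=\arg\min\{f(x,y)+\frac12\|y-x\|^2:y\in C\}$, and define $J_g$ likewise on $Q$. The *residual* of $(x,u)\in C\times Q$ is

$$r(x,u)=\max\{\|x-J_fx\|,\ \|x-Tx\|,\ \|u-J_gu\|,\ \|u-Su\|,\ \|Ax-u\|\}.$$

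The pair is an *$\varepsilon$-solution* if $r(x,u)\le\varepsilon D$.

The residual vanishes exactly when $x$ solves (1.3) and $u=Ax$.

**Definition 2.3.** A *method* is given $H_1,H_2,C,Q,D$ and learns the remaining data through calls of two kinds.

(i) A *local call* at $x\in H_1$ returns the whole function $f(x,\cdot)$ and the point $Tx$. A local call at $u\in H_2$ returns $g(u,\cdot)$ and $Su$.

(ii) A *product* returns $Ax$ or $A^*u$ for a chosen vector.

Each call, and the output in $C\times Q$, is a measurable function of the earlier answers and a random seed. All other computations are exact and free. A *round* is a maximal sequence of consecutive products.

The number of rounds never exceeds the number of products. An iteration of (1.4), including its stepsize update, uses six local calls and two products.

**Lemma 2.4.** (see [2, 18]) *If $f$ satisfies (A1)–(A4) with $c_1=c_2=1/4$, then*

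$$\|E^f_1x-x^*\|^2\le\|x-x^*\|^2-\tfrac12\|x-J_fx\|^2,\quad\forall x\in C,\ x^*\in EP(f,C).$$

The next lemma builds a pseudomonotone operator that reads a list of convex functions only until their sum reaches $1$.

**Lemma 2.5.** *Let $h_1,\dots,h_M:\mathbb R^n\to(0,\infty)$ be convex and continuously differentiable. Put $\sigma_0=0$ and*

$$\sigma_l=h_1+\dots+h_l,\qquad p_l=\min\{1,\sigma_l\}-\min\{1,\sigma_{l-1}\},\qquad V=\sum_{l=1}^Mp_l\nabla\ln h_l .$$

*Then the following hold.*

(i) *If $\sigma_M(x)\le\min\{1,\sigma_M(y)\}$, then $\langle V(y),x-y\rangle\le0$.*

(ii) *If $\langle V(x),y-x\rangle\ge0$, then $\langle V(y),x-y\rangle\le0$.*

(iii) *Along any line, the vector $p=(p_1,\dots,p_M)$ is locally Lipschitz and $\|p'\|\le2\sum_lp_l|(\ln h_l)'|$ almost everywhere.*

*Proof.* Define the convex function $\phi_x=\sum_l\frac{p_l(x)}{h_l(x)}h_l$. Its coefficient vector has the form $(1,\dots,1,t,0,\dots,0)$ with $0\le t\le1$. Any two such vectors are comparable coordinatewise. Since every $h_l$ is positive, either $\phi_y\le\phi_x$ everywhere or $\phi_y>\phi_x$ everywhere. Moreover,

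$$\phi_x\le\sigma_M,\qquad\phi_x(x)=\min\{1,\sigma_M(x)\},\qquad\nabla\phi_x(x)=V(x).$$

By convexity, $\langle V(y),x-y\rangle\le0$ whenever $\phi_y(x)\le\phi_y(y)$. In case (i) we have $\phi_y(x)\le\sigma_M(x)\le\phi_y(y)$, as required.

In case (ii), convexity gives $\sigma_M(y)\ge\phi_x(y)\ge\phi_x(x)$. If $\sigma_M(x)\le1$, then (i) applies. Otherwise $\phi_x(x)=1$, so $\phi_y(y)=1\le\phi_x(y)$. Hence $\phi_y\le\phi_x$ everywhere, and $\phi_y(x)\le1=\phi_y(y)$.

For (iii), the functions $\min\{1,\sigma_l\}$ are locally Lipschitz. Take a point of the line where all of them are differentiable, and let $L$ be the number of indices $l\ge1$ with $\sigma_l<1$ there. For $l\le L$ we have $p_l=h_l$ nearby, so $p_l'=p_l(\ln h_l)'$. For $l>L$, the function $\min\{1,\sigma_l\}$ is at its maximum and has zero derivative. Thus $p'_{L+1}=-\sum_{l\le L}p'_l$ if $L<M$, and all later derivatives vanish. Summing absolute values proves (iii). ∎

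The last lemma says that a few prior evaluations of a random rotation are of little help in decoding a rotated noisy codeword.

**Lemma 2.6.** *Let $(c_s)_{s\in\Sigma}$ be a finite family of unit vectors in $\mathbb R^d$, let $B<d$, and let $0<\tau\le1/\sqrt2$. Draw independently a uniform $s\in\Sigma$, a vector $\nu\sim\mathcal N(0,\tau^2I)$ and a Haar distributed orthogonal matrix $U$. An observer makes at most $B$ adaptive evaluations of $U$ or $U^*$, then receives $k=U^*(c_s+\nu)$, and then, without further evaluations, lists at most $\Lambda$ elements of $\Sigma$. The list contains $s$ with probability at most $e\Lambda\tau^{-(B+1)}/|\Sigma|$.*

*Proof.* Condition on the evaluations, which are independent of $(s,\nu)$. Let $X$ be the span of the arguments submitted to $U$ and the values returned by $U^*$. Put $Y=UX$ and $q=\dim X\le B$. Then $U|_X$ is known, and $U|_{X^\perp}$ is a uniformly distributed isometry onto $Y^\perp$. This follows by induction from the invariance of Haar measure, since each new evaluation reveals only the image of one vector of the current $X^\perp$ or the preimage of one vector of the current $Y^\perp$. With $w=c_s+\nu$, we obtain

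$$k=U^*P_Yw+\|P_{Y^\perp}w\|\,\xi,$$

where $\xi$ is uniform on the unit sphere of $X^\perp$ and independent of $(s,w)$.

Choose unit vectors $e_s\in Y^\perp$ with $P_{Y^\perp}c_s=\|P_{Y^\perp}c_s\|e_s$, and put $\zeta=(P_Yw,\langle w,e_s\rangle)\in Y\times\mathbb R$. Given $s$, the vector $\zeta$ is Gaussian with covariance $\tau^2I$ and a mean $\mu_s$ of norm $1$. The variable $\|P_{Y^\perp}w\|^2-\langle w,e_s\rangle^2$ is a sum of $d-q-1$ squares of independent $\mathcal N(0,\tau^2)$ variables, and it is independent of $(s,\zeta)$. After fixing it and $\xi$, the list is a function of $\zeta$.

Since $\tau^2\|\zeta\|^2\le\|\zeta-\mu_s\|^2+2\tau^2$, the density of $\zeta$ given any $s$ is at most

$$(2\pi\tau^2)^{-(q+1)/2}\exp(1-\|\zeta\|^2/2).$$

This function has integral $e\tau^{-(q+1)}$. For each $\zeta$, at most $\Lambda$ values of $s$ are listed, each with prior probability $1/|\Sigma|$. The bound follows. ∎

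## 3. Main Results

Fix integers $B\ge N\ge2$. We construct a random problem (1.3) with $Q=\{0\}$, $g=0$, $T=I$ and $S=I$.

**Construction 1: A hard split equilibrium problem**

**Initialization.** Put

$$m=\lceil40B\log_2B\rceil,\quad d=6m,\quad\tau=\frac1{200\sqrt d},\quad R=20\ln(4N),\quad\vartheta=\frac1{4Nm}.$$

Let $\Sigma=\{-1,1\}^m$. Fix unit vectors $c_s\in\mathbb R^d$, $s\in\Sigma$, with $\langle c_s,c_{s'}\rangle\le1/2$ for $s\ne s'$.

**Step 1.** Let $W_s$ be the closed ball with centre $c_s$ and radius $0.01$. Define the compact convex set

$$K=\operatorname{conv}\bigcup_{s\in\Sigma}\big(W_s\times\{s/\sqrt m\}\big)\subset\mathbb R^d\times\mathbb R^m .$$

Put $H_1=(\mathbb R^d\times\mathbb R^d\times\mathbb R^m)^N$, $C=(\mathbb R^d\times K)^N$ and $H_2=(\mathbb R^d)^N$. Points of $H_1$ are written $x=(a_j,v_j,b_j)_{j=1}^N$.

**Step 2.** Draw the hidden data $(s_j,\nu_j,U_j)$ of each block $j$, all independently. Here $s_j$ is uniform in $\Sigma$, $\nu_j$ has the law $\mathcal N(0,\tau^2I)$ conditioned on $\|\nu_j\|\le0.01$, and $U_j$ is a Haar distributed orthogonal $d\times d$ matrix. Put

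$$w_j=c_{s_j}+\nu_j,\qquad k_j=U_j^*w_j,\qquad\alpha_j(x)=\langle k_j,a_j\rangle,\qquad\beta_j(x)=\langle w_j,v_j\rangle .$$

**Step 3.** Define $Ax=2^{-1/2}(U_ja_j-v_j)_{j=1}^N$.

**Step 4.** For $1\le j\le N$ and $1\le i\le m$, define

$$h_{j,0}(x)=\exp\big(R(0.92-\alpha_j(x))\big),\qquad h_{j,i}(x)=\vartheta+\big[1-10\sqrt m\,s_{j,i}b_{j,i}\big]_+^2 .$$

List these $M=N(m+1)$ functions in the order $h_{1,0},\dots,h_{1,m},h_{2,0},\dots,h_{N,m}$. Take $\sigma_M$, $p$ and $V$ from Lemma 2.5, and put $G=V/(R\|p\|)$.

**Step 5.** With $\rho(t)=\min\{1,[t]_+\}$, define

$$\kappa_j=\rho\big(50(\beta_j-0.82)\big),\qquad\pi_j=\rho\big(50(0.92-\alpha_j)\big),$$

$$\chi=\max_{1\le j\le N}\min\{\kappa_1,\dots,\kappa_{j-1},\pi_j\},\qquad\omega=\rho(2\sigma_M-1).$$

**Step 6.** With $\delta=\delta(N,m)>0$ as chosen in Claim 2 below, put

$$\Phi=\frac{\chi+\delta\omega}{8R}\,G,\qquad f(x,y)=\langle\Phi(P_Cx),y-x\rangle .$$

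**Remark 3.1.** (i) The vectors $c_s$ exist by the Gilbert–Varshamov argument. Choose them greedily in $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-d/8}$ of this set, and $2^me^{-d/8}<1$.

(ii) The functions $h_{j,1},\dots,h_{j,m}$ act as a lock that hides the later blocks until the signs of $b_j$ equal $s_j$. A local call discloses $s_j$ only up to the first wrong sign, whereas one product turns $k_j$ into $w_j$ and so discloses all of $s_j$. The direction $G$ varies rapidly where a lock is active, but there it is multiplied only by the small number $\delta$.

**Theorem 3.2.** *Let $B\ge N\ge2$ be integers and let $D>0$. There are Euclidean spaces $H_1,H_2$ of total dimension $19N\lceil40B\log_2B\rceil$, a closed convex set $C\subset H_1$, and a probability distribution on problems in $\mathcal P(D)$ with this $C$ and with $Q=\{0\}$, $g=0$, $T=I$, $S=I$, for which the following holds. If a method makes at most $B$ calls in total and uses at most $N-1$ rounds, then its output $(x,u)$ satisfies*

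$$r(x,u)\ge\frac{D}{400\sqrt N\,\ln(4N)}$$

*with probability at least $1-2^{-B}$.*

*Proof.* Replacing $C$ by $tC$ and $f(x,y)$ by $t^2f(x/t,y/t)$ preserves (A1)–(A4) and multiplies solutions and residuals by $t$. It therefore suffices to treat $D=2\sqrt N$. We use Construction 1 and proceed through six claims. Note that $\|k_j\|=\|w_j\|\in[0.99,1.01]$. We write $\operatorname{sgn}b$ for the vector of signs of $b$, with $\operatorname{sgn}0=1$.

**Claim 1.** Let $x\in C$.

(a) If $\beta_j(x)>0.82$, then $\operatorname{sgn}b_j=s_j$, and $h_{j,i}=\vartheta$ near $x$ for all $i\ge1$.

(b) If $\chi(x)>0$, then $\sigma_M(x)>1$, and $p_{j,i}(x)\nabla h_{j,i}(x)=0$ for all $j$ and all $i\ge1$. Moreover,

$$G(x)=-\frac1{\|p(x)\|}\big(p_{j,0}(x)k_j,\,0,\,0\big)_{j=1}^N,\qquad0.9\le\|G(x)\|\le1.01. \tag{3.1}$$

*Proof of Claim 1.* For $v\in W_s$, the number $\langle w_j,v\rangle$ is at most $1.03$ if $s=s_j$ and at most $0.53$ otherwise. Hence the linear inequality

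$$\sqrt m\,s_{j,i}b_i\ge4\langle w_j,v\rangle-3.12$$

holds on each set $W_s\times\{s/\sqrt m\}$, and so on $K$. If $\beta_j(x)>0.82$, it gives $\sqrt m\,s_{j,i}b_{j,i}>0.16$ for every $i$. This proves (a).

If $\chi(x)>0$, there is $j_0$ with $\alpha_{j_0}(x)<0.92$ and $\beta_j(x)>0.82$ for all $j<j_0$. Then $h_{j_0,0}(x)>1$. So the weights $p_l(x)$ sum to $1$ and vanish after the index $(j_0,0)$. By (a), every earlier function $h_{j,i}$ with $i\ge1$ equals $\vartheta$ near $x$. This proves (b) apart from the norm estimate.

The weights with $i\ge1$ are at most $\vartheta$. Their sum is thus at most $1/4$, and the sum of their squares is at most $1/(16N)$. Consequently $\sum_jp_{j,0}\ge3/4$ and $\sum_jp_{j,0}^2\ge9/(16N)$. It follows that $\sum_jp_{j,0}^2\ge0.9\|p\|^2$, so $0.99\sqrt{0.9}\le\|G(x)\|\le1.01$.

**Claim 2.** For a suitable $\delta=\delta(N,m)>0$, the operator $\Phi$ is $\frac12$-Lipschitz on $C$.

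*Proof of Claim 2.* Each $\nabla\ln h_{j,0}$ is constant, and $t\mapsto2[t]_+/(\vartheta+[t]_+^2)$ is bounded and Lipschitz. Hence all maps $\nabla\ln h_l$ are bounded and Lipschitz, with constants depending only on $N$ and $m$. Since $\sigma_M\ge Nm\vartheta=1/4$, we have $1/4\le\sum_lp_l\le1$. By Lemma 2.5 (iii), $p$ is Lipschitz, and $\|p\|\ge1/(4\sqrt M)$. Also $\omega=[2\sum_lp_l-1]_+$. So $G$ and $\omega G$ are bounded and Lipschitz on $H_1$, with constants depending only on $N$ and $m$. Choose $\delta>0$ so that $\delta\omega G$ is $\frac R2$-Lipschitz for all values of the hidden data.

It remains to estimate $\chi G$ independently of $m$. The function $\chi$ is $50.5$-Lipschitz. Differentiate along a segment in $C$ traversed at unit speed. At almost every point with $\chi=0$ we have $\chi'=0$, and hence $(\chi G)'=0$. At almost every point with $\chi>0$, Lemma 2.5 (iii), Claim 1 (b) and the Cauchy–Schwarz inequality give

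$$\|p'\|\le2R\sum_jp_{j,0}|\langle k_j,a_j'\rangle|\le2.02R\|p\| .$$

Formula (3.1) holds at nearby points of the segment, and $\|(p/\|p\|)'\|\le\|p'\|/\|p\|$. Thus $\|G'\|\le2.1R$. Since $R>41$,

$$\|(\chi G)'\|\le52+2.1R\le3.5R .$$

Therefore $(\chi+\delta\omega)G$ is $4R$-Lipschitz on $C$.

**Claim 3.** The problem belongs to $\mathcal P(2\sqrt N)$.

*Proof of Claim 3.* We have $AA^*=I$, so $\|A\|=1$. The bifunction $f$ is continuous on a finite-dimensional space and affine in $y$, which gives (A1) and (A2). By Claim 2,

$$f(x,z)-f(x,y)-f(y,z)=\langle\Phi(P_Cx)-\Phi(P_Cy),z-y\rangle\le\tfrac14\|x-y\|^2+\tfrac14\|y-z\|^2,$$

which is (A4).

By Claim 1 (b), for $x\in C$ the vector $\Phi(x)$ is zero if $\sigma_M(x)\le1/2$, and is a positive multiple of $V(x)$ otherwise. Let $x,y\in C$ and $f(x,y)\ge0$. If $\sigma_M(y)\le1/2$, then $f(y,x)=0$. If $\sigma_M(x)\le1/2<\sigma_M(y)$, then $f(y,x)\le0$ by Lemma 2.5 (i). In the remaining case the same conclusion follows from Lemma 2.5 (ii). This proves (A3).

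Finally, let $x^*=(k_j,w_j,s_j/\sqrt m)_{j=1}^N\in C$. Then $Ax^*=0$ and $\|x^*\|^2\le4N$. Since $\alpha_j(x^*)\ge0.98$, we have $h_{j,0}(x^*)\le e^{-0.06R}\le1/(4N)$, while $h_{j,i}(x^*)=\vartheta$ for $i\ge1$. So $\sigma_M(x^*)\le1/2$ and $\Phi(x^*)=0$. Hence $x^*$ solves (1.3).

**Claim 4.** If $x\in C$ and $\operatorname{sgn}b_l\ne s_l$ for some $l$, then $r(x,0)\ge1/(200\ln(4N))$.

*Proof of Claim 4.* By Claim 1 (a), $\beta_l(x)\le0.82$. Let $j$ be the least index with $\beta_j(x)<0.84$. Then $\kappa_1(x)=\dots=\kappa_{j-1}(x)=1$.

If $\alpha_j(x)\le0.9$, then $\chi(x)=1$. By (3.1), $\Phi(x)$ involves only the unconstrained variables $a_1,\dots,a_N$. Hence $J_fx=P_C(x-\Phi(x))=x-\Phi(x)$, and

$$\|x-J_fx\|\ge\frac{0.9}{8R}\ge\frac1{200\ln(4N)} .$$

If $\alpha_j(x)>0.9$, then

$$0.06<\alpha_j(x)-\beta_j(x)=\langle w_j,U_ja_j-v_j\rangle\le1.01\sqrt2\,\|Ax\|,$$

so $\|Ax\|>0.04$, which also suffices.

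**Claim 5.** Let $x\in C$ and $\operatorname{sgn}b_j\ne s_j$, and let $i$ be the first position at which these two vectors differ. Then $\Phi(x)$ can be computed from $x$, $i$, $k_j$ and the hidden data of the blocks $1,\dots,j-1$.

*Proof of Claim 5.* The point $x$ and the index $i$ determine $s_{j,1},\dots,s_{j,i}$. So all functions in the list up to $h_{j,i}$ are known. Since $s_{j,i}b_{j,i}\le0$, we have $h_{j,i}(x)>1$. All later weights therefore vanish, $\omega(x)=1$, and $G(x)$ is determined. By Claim 1 (a), $\kappa_j(x)=0$. Hence only the first $j$ terms of the maximum defining $\chi(x)$ can be nonzero, and these involve only $w_1,\dots,w_{j-1}$ and $k_1,\dots,k_j$.

**Claim 6.** With probability at least $1-2^{-B}$, the output satisfies $\operatorname{sgn}b_l\ne s_l$ for some $l$.

*Proof of Claim 6.* Fix the random seed. Local calls in $H_2$ have known answers, and deleting them does not increase the number of rounds. A local call at $x\in H_1$ carries exactly the information $\Phi(P_Cx)$, so we may assume that $x\in C$. Regard the output as one final local call.

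Let *stage $j$* consist of the local calls made after exactly $j-1$ rounds. Only the stages $1,\dots,N$ can occur, and no product is made between two calls of the same stage. A call in stage $j$ is a *hit* if $\operatorname{sgn}b_j=s_j$. If there is no hit, the output has the required property. Let $\mathcal E_j$ be the event that the first hit occurs in stage $j$.

Fix $j$ and condition on the hidden data of all other blocks. We describe an observer for block $j$ in the sense of Lemma 2.6. It first simulates the method up to the beginning of stage $j$. It can recognize hits in earlier stages, and by Claim 5 it can answer all other calls of those stages without any data of block $j$. Each product costs it one evaluation of $U_j$ or $U_j^*$. If a hit occurs or the method stops before stage $j$, the observer returns the empty list.

Otherwise it receives $k_j$. For each sequence $(i_1,\dots,i_t)\in\{1,\dots,m\}^t$ with $0\le t\le B$, it answers the first $t$ calls of stage $j$ by the formula of Claim 5, taking $i_1,\dots,i_t$ as the positions of the first wrong signs. If the simulated method makes a $(t+1)$-st call in this stage, the observer lists the vector $\operatorname{sgn}b_j$ of that call. The list has at most $m^{B+1}$ elements. On $\mathcal E_j$, one of the sequences reproduces the actual run up to the first hit, so the list contains $s_j$.

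By Markov's inequality, an unconditioned $\mathcal N(0,\tau^2I)$ vector has norm at most $0.01$ with probability at least $3/4$. The conditioning in Step 2 thus increases probabilities by a factor of at most $4/3$, and Lemma 2.6 gives

$$\Pr(\mathcal E_j)\le\tfrac43\,e\,2^{-m}(m/\tau)^{B+1}.$$

Since $m\le100B^2$ and $B\ge2$, we have $m/\tau\le490m^{3/2}\le2^{19}B^3\le B^{22}$. Also $2^{-m}\le B^{-40B}$ and $4N\le B^3$. Therefore

$$\sum_{j=1}^N\Pr(\mathcal E_j)\le B^{25-18B}\le2^{-B}.$$

For $D=2\sqrt N$, the bound in Claim 4 equals $D/(400\sqrt N\ln(4N))$. Claims 3, 4 and 6 now prove the theorem. ∎

**Corollary 3.3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$. Suppose that a method returns an $\varepsilon$-solution with probability at least $1/2$ on every finite-dimensional problem in $\mathcal P(D)$. Suppose also that its worst-case number of calls is bounded independently of $n=\dim H_1+\dim H_2$, or more generally is $o(n/\ln n)$. Then its worst-case number of rounds, and hence of products, is at least*

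$$\frac{c}{\varepsilon^2\ln^2(1/\varepsilon)} .$$

*Proof.* Let $N$ be the largest integer with $400\varepsilon\sqrt N\ln(4N)<1$. For small $\varepsilon$ we have $N\ge2$ and $N\ge c\varepsilon^{-2}/\ln^2(1/\varepsilon)$. With $N$ fixed, the dimension in Theorem 3.2 satisfies $n/\ln n=O(B)$ as $B\to\infty$. For large $B$, the method therefore makes at most $B$ calls on those problems. If it always used fewer than $N$ rounds, its average success probability would be at most $2^{-B}<1/2$. ∎

**Remark 3.4.** (i) Taking $N=2k+1$ shows that $k\ge2$ iterations of (1.4) leave a worst-case residual of order at least $D/(\sqrt k\ln k)$. Since $B$ is arbitrary, this stays true if any prescribed number of extragradient or fixed point steps is inserted into each iteration.

(ii) In Construction 1, $P=I-A^*A$ is the orthogonal projection onto $\ker A$, and $\|x-Px\|=\|Ax\|$. One evaluation of $P$ takes two consecutive products. Under the same restriction on calls, the bound therefore also applies to the number of evaluations of $P$ in the unsplit problem of finding a point of $EP(f,C)\cap F(P)$.

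(iii) Some limit on local information is necessary. If the projections onto $EP(f,C)\cap F(T)$ and $EP(g,Q)\cap F(S)$ were free, the accelerated projected gradient method [19] applied to $\|Ax-u\|^2$ would need only $O(\varepsilon^{-1})$ products.

## 4. Comparison with Upper Bounds

We now show that the exponent $2$ is attained, and that it drops to at most $1$ for monotone bifunctions. Both statements use known techniques, and we prove them so that the comparison is made in one model. They hold in arbitrary real Hilbert spaces, for $0<\varepsilon\le1$. Throughout, $x^*$ is a solution with $\|x^*\|\le D$.

**Proposition 4.1.** *A deterministic method finds an $\varepsilon$-solution of every problem in $\mathcal P(D)$ with $O(\varepsilon^{-2})$ calls in total.*

*Proof.* Start from $(x,u)=(P_C0,P_Q0)$, so that $\Delta=\|x-x^*\|^2+\|u-Ax^*\|^2\le2D^2$. While some term of $r(x,u)$ exceeds $\varepsilon D$, perform the corresponding one of the updates

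$$x\leftarrow E^f_1x,\qquad x\leftarrow P_C\tfrac{x+Tx}2,\qquad u\leftarrow E^g_1u,\qquad u\leftarrow P_Q\tfrac{u+Su}2,$$

$$(x,u)\leftarrow\Big(P_C\big(x-\tfrac12A^*(Ax-u)\big),\ P_Q\big(u+\tfrac12(Ax-u)\big)\Big).$$

Each update lowers $\Delta$ by at least a quarter of the square of that term. For the extragradient updates this is Lemma 2.4. For the others it follows by expanding squares, using nonexpansiveness and $\|A\|\le1$. Hence there are at most $8\varepsilon^{-2}$ updates, each with a bounded number of calls. ∎

**Proposition 4.2.** *A deterministic method finds an $\varepsilon$-solution of every problem in $\mathcal P(D)$ with monotone $f$ and $g$, using $O(\varepsilon^{-1})$ products and $O(\varepsilon^{-2})$ local calls.*

*Proof.* We adapt the mirror-prox sliding method of Lan and Ouyang [8]. On $Z=C\times H_1\times Q\times H_2$, with $z=(x,x',u,u')$, define

$$\Theta(z,\hat z)=f(x,\hat x)+\tfrac14\langle x'-Tx',\hat x'-x'\rangle+g(u,\hat u)+\tfrac14\langle u'-Su',\hat u'-u'\rangle,$$

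$$\varphi(z)=\tfrac1{32}\big(\|x-x'\|^2+\|Ax-u\|^2+\|u-u'\|^2\big).$$

Then $\Theta$ is monotone and satisfies (A4) with constants $1/4$. The quadratic form $\varphi$ satisfies $0\le\varphi(z)\le\frac18\|z\|^2$ on the whole product space.

Let $z_0=\bar z_0=P_Z0$. For $k\ge1$, put

$$\gamma_k=\tfrac2{k+1},\qquad\xi_k=\nabla\varphi\big((1-\gamma_k)\bar z_{k-1}+\gamma_kz_{k-1}\big),\qquad\psi_k(z)=\langle\xi_k,z\rangle+\tfrac1k\|z-z_{k-1}\|^2 .$$

Starting from $y_0=z_{k-1}$, and with $\eta_t=1+2(t-1)/k$, compute for $t=1,\dots,k$

$$\tilde y_t=\arg\min_Z\Big\{\Theta(y_{t-1},\cdot)+\psi_k+\tfrac{\eta_t}2\|\cdot-y_{t-1}\|^2\Big\},\qquad y_t=\arg\min_Z\Big\{\Theta(\tilde y_t,\cdot)+\psi_k+\tfrac{\eta_t}2\|\cdot-y_{t-1}\|^2\Big\}.$$

Set $z_k=y_k$, $\tilde z_k=\frac1k\sum_t\tilde y_t$ and $\bar z_k=(1-\gamma_k)\bar z_{k-1}+\gamma_k\tilde z_k$. The first $n$ outer steps use $2n$ products and $O(n^2)$ local calls.

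Both objectives are $\eta_{t+1}$-strongly convex. Compare the first minimizer with $y_t$ and the second with any $z\in Z$, and add the two inequalities. By (A4) and monotonicity,

$$\Theta(z,\tilde y_t)+\psi_k(\tilde y_t)-\psi_k(z)\le\tfrac{\eta_t}2\|z-y_{t-1}\|^2-\tfrac{\eta_{t+1}}2\|z-y_t\|^2 .$$

Averaging over $t$, with $\eta_1=1$ and $\eta_{k+1}=3$, gives

$$\Theta(z,\tilde z_k)+\langle\xi_k,\tilde z_k-z\rangle+\tfrac1k\|\tilde z_k-z_{k-1}\|^2\le\tfrac3{2k}\big(\|z-z_{k-1}\|^2-\|z-z_k\|^2\big). \tag{4.1}$$

Expanding $\varphi$ at the point where $\xi_k$ is computed and using convexity, we get

$$\varphi(\bar z_k)\le(1-\gamma_k)\varphi(\bar z_{k-1})+\gamma_k\big(\varphi(z)+\langle\xi_k,\tilde z_k-z\rangle\big)+\tfrac{\gamma_k^2}8\|\tilde z_k-z_{k-1}\|^2. \tag{4.2}$$

Put $\Gamma_k(z)=\Theta(z,\bar z_k)+\varphi(\bar z_k)-\varphi(z)$. Add $\gamma_k$ times (4.1) to (4.2), use the convexity of $\Theta(z,\cdot)$, multiply by $k(k+1)$ and sum over $k$. For every $n\ge1$, this yields

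$$n(n+1)\Gamma_n(z)+3\|z-z_n\|^2+\sum_{k=1}^n\|\tilde z_k-z_{k-1}\|^2\le3\|z-z_0\|^2. \tag{4.3}$$

First take $z=z^*=(x^*,x^*,Ax^*,Ax^*)$. Then $\|z^*-z_0\|\le2D$ and $\Gamma_n(z^*)\ge\varphi(\bar z_n)$. So (4.3) gives $\varphi(\bar z_n)\le12D^2/n^2$, $\|z_k-z^*\|\le2D$ and $\|\tilde z_k-z_{k-1}\|\le4D$. As $\bar z_n$ is a convex combination of the points $\tilde z_k$, we have $\|\bar z_n-z_0\|\le8D$.

Next take $z=J_\Theta\bar z_n$ and put $\varrho=\|z-\bar z_n\|$. Strong convexity gives $\Theta(\bar z_n,z)\le-\varrho^2$, so $\Theta(z,\bar z_n)\ge\varrho^2/2$ by (A4). Also $\varphi(z)\le2\varphi(\bar z_n)+\varrho^2/4$. Hence (4.3) implies

$$\frac{\varrho^2}4\le\frac{3(8D+\varrho)^2+12D^2}{n^2},$$

and so $\varrho\le57D/n$ for $n\ge7$.

Write $\bar z_n=(x,x',u,u')$. Since $\Theta$ is separable, $\varrho$ bounds each of $\|x-J_fx\|$, $\|u-J_gu\|$, $\frac14\|x'-Tx'\|$ and $\frac14\|u'-Su'\|$. The bound on $\varphi(\bar z_n)$ shows that $\|x-x'\|$, $\|u-u'\|$ and $\|Ax-u\|$ are $O(D/n)$. Finally, $\|x-Tx\|\le2\|x-x'\|+\|x'-Tx'\|$, and likewise for $S$. Thus $r(x,u)=O(D/n)$. ∎

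## 5. Conclusion

For the problem class of Petrot and Khonchaliew, and among methods whose number of evaluations does not depend on the dimension, the optimal worst-case number of products with $A$ and $A^*$ lies between order $\varepsilon^{-2}/\ln^2(1/\varepsilon)$ and order $\varepsilon^{-2}$. For monotone bifunctions, $O(\varepsilon^{-1})$ products suffice in the same model. A single pseudomonotone bifunction thus nearly squares the cost of the coupling, and inertia, randomization and inner iterations cannot recover the loss.

Two questions remain open here. We have not determined whether the logarithmic gap can be closed. Our proof also depends on the special geometry of $C$, and it gives no such bound for simple constraint sets such as boxes.
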